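# Sparse Bayesian Kolmogorov–Arnold Networks Are Near-Minimax on Every Compositional Besov Class, Although the Minimax Rate Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction rates for Bayesian neural networks over compositional Besov classes are given by a layerwise formula, which is minimax for some composition structures and polynomially too slow for others. We prove that one spike-and-slab prior on Kolmogorov–Arnold networks (KANs) attains the true minimax rate, up to a factor $\log n$, for all of them. The composition may follow any directed acyclic graph, its components may have any anisotropic smoothness above the continuity threshold, and the design distribution is arbitrary. The prior uses none of this information. The proof never computes the rate: it prunes a spline expansion of the truth and converts the surviving coefficients into a minimax lower bound. We then show that no general formula for the rate exists. For every fixed integer integrability index $p\ge24$, it is undecidable whether the layerwise exponent of a given graph is its minimax exponent.

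## 1 Introduction

Kolmogorov–Arnold networks place learnable univariate splines on the edges of a network (Liu et al., 2024). They are built for functions that are compositions of simpler functions, so compositional classes are the natural test of their statistical efficiency.

Composition is also a standard explanation of how networks avoid the curse of dimensionality (Poggio et al., 2017; Schmidt-Hieber, 2020; Kohler and Langer, 2021). The usual analysis approximates each component on its whole domain and propagates the errors through the Hölder exponents of the later components. It gives a rate $n^{-\tilde s^*/(2\tilde s^*+1)}$, which we call the *layerwise rate*. Baraud and Birgé (2014) obtained bounds of this type by model selection, and Suzuki and Nitanda (2021) obtained them for ReLU networks with anisotropic Besov components. Bayesian counterparts are due to Castillo and Egels (2025) and Lee et al. (2025). Oh et al. (2026), our starting point, proved that a sparse Bayesian KAN of fixed depth, tuned to the compositional class, contracts at the layerwise rate.

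These results do not establish optimality in general. The matching lower bounds feed independent coordinates into the hardest component, and this is not always possible. Schmidt-Hieber (2020, Theorem 3) accordingly assumes that no component has more arguments than any earlier layer has units. The condition already fails for a hidden layer of Kolmogorov's width $2d+1$. Nagler and Langer (2026) obtain faster upper bounds for Hölder components under assumptions on the dimension of the intermediate features. For Besov components, two questions remain. Is the posterior optimal when the layerwise rate is not? And what formula should replace the layerwise one?

Our contributions answer both.

First, a single prior on sparse KANs is near-minimax for every graph, every smoothness and every design (Theorem 3.1). This includes all the compositional classes of Oh et al., without knowledge of their structure. The approximating KAN has a depth independent of $n$.

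Second, for general graphs there is no replacement formula (Theorem 3.5 and Corollary 3.6). From any matroid we build a graph whose layerwise exponent is minimax exactly when the matroid is almost entropic. Yashfe (2025), building on Kühne and Yashfe (2022), showed that this property is undecidable.

Several earlier ideas enter the proofs. Metric entropy characterizes minimax rates abstractly (Yang and Barron, 1999), but the resulting procedures are built for a given class and design. Our pruning argument is a nonlinear version of the principle that thresholding is nearly optimal on classes closed under shrinking coefficients (Donoho et al., 1990; Donoho, 1993). The encoding of matroids by networks comes from network coding (Dougherty et al., 2007). The stopping cubes in Appendix D follow Kaufman's (2000) study of dimension distortion by Sobolev maps.

## 2 Model assumptions and setup

**Notation.** We write $\|\cdot\|$ for the $L^2(P_X)$ norm, $\|\cdot\|_p$ for sequence norms, and $\operatorname{clip}$ for projection onto $[-1,1]$. Constants $c,C$ and those in $\lesssim$ may depend on the function class and on the fixed model parameters, but not on $n$ or on the true function.

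**Regression model.** The data $\mathcal D_n$ are independent pairs with
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad X_i\sim P_X,\qquad \varepsilon_i\sim N(0,\sigma_0^2).$$
Here $P_X$ is a probability measure on $[0,1]^d$, the noise is independent of the design, and $0<\underline\sigma<\sigma_0<\overline\sigma$ for known bounds.

### 2.1 Kolmogorov–Arnold networks

We use the fixed-knot architecture of Oh et al. Fix a degree $m\ge2$. A layer maps $z$ to $(\sum_j\phi_{ij}(z_j))_i$, where each $\phi_{ij}$ is a linear combination of SiLU and B-splines of degree $m$. The first layer has a fixed, equally spaced grid whose basic interval contains $[0,1]$. Later layers have knots $\frac12\mathbb Z\cap[-H,H]$.

Let $KAN(L,D,H)$ denote the networks $f_\theta$ with $L$ layers, hidden width $D$ and scalar output. The number $T$ of coordinates of $\theta$ satisfies $D\le T\lesssim LD^2H$.

### 2.2 Compositional anisotropic Besov classes

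Let $0<p,q\le\infty$ and $\mathbf s\in(0,\infty)^t$, with smallest entry $\underline s$ and largest entry $\overline s$. Put $\nu=\lfloor\overline s\rfloor+1$. For $g$ on $[0,1]^t$, set
$$\|g\|_{\mathcal B^{\mathbf s}_{p,q}}=\|g\|_{L^p}+\Big\|\Big(2^l\sup_{|h_u|\le2^{-l/s_u}}\|\Delta_h^\nu g\|_{L^p}\Big)_{l\ge0}\Big\|_q,$$
where a difference that leaves the cube is zero.

**Definition 2.1 (Besov graph).** A Besov graph $\mathcal G$ consists of indices $p,q$, a finite directed acyclic graph, and a number $s_{uv}>0$ on each edge $u\to v$. The $d$ vertices without parents are *inputs*, and the others are *nodes*. Every node has a directed path to a distinguished output node $o$.

Fix a radius $K>0$. The class $\mathcal F(\mathcal G)$ consists of the functions $f=Z_o$ given by
$$Z_i(x)=x_i\ \text{ at inputs},\qquad Z_v(x)=g_v\big(Z_{\mathrm{pa}(v)}(x)\big)\ \text{ at nodes}.$$
Each $g_v$ has Besov norm at most $K$ for the smoothness vector $(s_{uv})_{u\in\mathrm{pa}(v)}$. It takes values in $[0,1]$ if $v\ne o$, and in $[-1,1]$ if $v=o$.

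With component norms bounded by $K$, the class in Definition 3.9 of Oh et al. is a finite union of such classes, one for each choice of index sets. Define
$$\tilde s_v=\Big(\sum_{u\in\mathrm{pa}(v)}s_{uv}^{-1}\Big)^{-1},\qquad \gamma_v=1-\frac1{p\tilde s_v},\qquad \beta_{uv}=\min\{1,\gamma_vs_{uv}\}.$$
When $\gamma_v>0$, we use the continuous version of $g_v$. Let $\Gamma_v$ be the smallest product of the $\beta$'s along a path from $v$ to $o$, with $\Gamma_o=1$. The layerwise smoothness is
$$\tilde s^*=\min_{\text{nodes }v}\Gamma_v\tilde s_v .$$
On the layered classes of Oh et al., this is their $\tilde s^*$.

Our benchmark is the minimax risk
$$R_n=R_n(\mathcal G,P_X)=\inf_{\hat f}\ \sup_{f_0\in\mathcal F(\mathcal G)}\mathbb E_{f_0}\|\hat f-f_0\|^2,$$
where the estimator may know $\mathcal G$, $K$, $P_X$ and $\sigma_0$.

## 3 Main results

**Assumptions.** We work under either of the following conditions.

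- **(A1)** Every node satisfies $\tilde s_v>1/p$. The design is arbitrary.
- **(A2)** Nodes whose parents are all inputs satisfy $\tilde s_v>(1/p-1/2)_+$, and all other nodes satisfy $\tilde s_v>1/p$. The design has a bounded density.

Condition (A2) corresponds to the smoothness and design conditions of Oh et al. and allows a discontinuous first layer. Neither condition bounds the smoothness in terms of the spline degree.

**Proof strategy.** Expand every component in B-splines, and sort the coefficients into $O(\log n)$ groups. The B-splines of a group belong to one node and have disjoint supports. They therefore affect the output on disjoint sets of inputs, so their effects add exactly, however nonlinear the later nodes are.

Let $e_\lambda$ be the squared error caused by deleting coefficient $\lambda$. Assouad's lemma gives $\sum_\lambda\min\{e_\lambda,1/n\}\lesssim R_n$ within a group. Deleting the coefficients with $e_\lambda\le1/n$ thus costs squared error $O(R_n)$ and leaves $O(nR_n)$ coefficients. We do this group by group and realize the result exactly as a KAN.

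### 3.1 Adaptive spike-and-slab prior

For $n>m$, define $\Pi_n$ as follows.

1. Draw integers $L\ge2$ and $N\ge1$ with probability proportional to $n^{-L^2N}$.
2. In $KAN(L,N,n^L)$, select $N$ coordinates uniformly at random. Draw them independently and uniformly from $[-n^L,n^L]$, and set the others to zero.
3. Independently, draw $\sigma^2$ from a density on $[\underline\sigma^2,\overline\sigma^2]$ that is bounded away from zero.

The likelihood uses the regression function $\operatorname{clip}\circ f_\theta$.

**Theorem 3.1 (Near-minimaxity on every graph).** Suppose that (A1) holds, and put
$$\epsilon_n=R_n(\mathcal G,P_X)^{1/2}\log n .$$
Then, for every $M_n\to\infty$,
$$\sup_{f_0\in\mathcal F(\mathcal G)}\mathbb E_{f_0}\,\Pi_n\Big(\|\operatorname{clip}\circ f_\theta-f_0\|+|\sigma^2-\sigma_0^2|>M_n\epsilon_n\ \Big|\ \mathcal D_n\Big)\to0 .$$
Under (A2), the same holds with $(\log n)^c$ in place of $\log n$, for some $c=c(\mathcal G)$.

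*Proof.* See Appendix C.1. ∎

**Remark 3.2.** The minimax risk of a union is at least that of each member. Hence the posterior is minimax up to logarithms on every norm-bounded compositional class of Oh et al., whatever its widths and effective dimensions.

### 3.2 Comparison with the layerwise rate

Any upper bound on $R_n$ now gives a contraction rate. The following one uses the size of the set on which each component is evaluated.

**Proposition 3.3.** Assume (A1). Suppose that for every node $v$ there is $D_v>0$ such that, uniformly over the class and over $0<\tau\le1$, the range of $Z_{\mathrm{pa}(v)}$ can be covered by $O(\tau^{-D_v})$ boxes with sides $\tau^{1/s_{uv}}$. Then
$$R_n\le n^{-2s/(2s+1)+o(1)},\qquad s=\min_v\Gamma_v\Big(\frac{\gamma_v}{D_v}+\frac1p\Big).$$
The choice $D_v=1/\tilde s_v$ is always valid and gives $s=\tilde s^*$.

*Proof.* See Appendix C.2. ∎

**Example 3.4 (A wide hidden layer).** Take one hidden layer of $t>d$ sufficiently smooth nodes, and an output node of isotropic smoothness $s_o>t/p$. Then $\tilde s^*=s_o/t$. The hidden layer is Lipschitz, so $D_o=d/s_o$ is valid and gives
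$$s=\frac{s_o-(t-d)/p}{d}>\tilde s^*.$$
The posterior is therefore polynomially faster than the layerwise rate.

### 3.3 Undecidability of the minimax rate

A matroid on a finite set $E$, with rank function $\operatorname{rk}$, is *almost entropic* if $\operatorname{rk}$ is a limit of entropy functions $S\mapsto\mathbb H((Y_e)_{e\in S})$ of finitely valued random variables. These limits form a closed convex cone, so positive multiples of entropy functions give the same notion.

**Theorem 3.5 (Matroids and minimax rates).** Given a loopless matroid of rank $r\ge2$ and an integer $p\ge8r$, one can effectively construct a Besov graph with the following properties. It has indices $(p,\infty)$, rational isotropic smoothness at every node, and $\tilde s^*=2/p$, and it satisfies (A1). Under the uniform design:

1. if the matroid is almost entropic, then $R_n=n^{-4/(p+4)+o(1)}$;
2. otherwise, $R_n\lesssim n^{-4/(p+4)-\eta}$ for some $\eta>0$.

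*Proof.* See Appendix D. ∎

**Corollary 3.6.** Fix an integer $p\ge24$, $q=\infty$ and the uniform design. No algorithm decides, given a Besov graph with rational smoothness satisfying (A1), whether $R_n=n^{-2\tilde s^*/(2\tilde s^*+1)+o(1)}$.

*Proof.* Yashfe (2025, Theorem 1 and its proof) shows that no algorithm decides whether a finite matroid is almost entropic. The matroids in that reduction are partial Dowling geometries, which are loopless and of rank three (Construction 24 there). Apply Theorem 3.5 with $r=3$. ∎

In particular, there is no effective way to write the minimax exponent as a finite expression in arithmetic operations, minima and maxima, or as the value of a finite semialgebraic program with rational data. Tarski's decision procedure would then contradict the corollary.

**Remark 3.7 (The role of $p<\infty$).** A Besov norm is an average, so a component can be rougher near a thin set than elsewhere. A pair of nodes of smoothness $1/2+1/p$ can trace a space-filling curve in one argument, provided that its other arguments stay on a set of codimension one. A graph can therefore reward dependence among some features and independence among others, which is enough to express a matroid.

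For instance, the Vámos matroid has rank four and violates the non-Shannon inequality of Zhang and Yeung (1998). For its graph with $p=32$, that inequality forces the risk to be polynomially smaller than $n^{-1/9}$.

## 4 Conclusion and discussion

One sparse Bayesian KAN is near-minimax on all the compositional Besov classes considered here, although no algorithm can tell for which of them the layerwise exponent is correct. What makes this possible is that the classes are closed, up to scaling, under shrinking local spline coefficients.

Several questions remain. The graphs in Theorem 3.5 use edges that skip layers and smoothness that varies between nodes. We do not know whether undecidability persists for strictly layered graphs or for small $p$. We have not determined whether the logarithm in Theorem 3.1 is necessary, and we make no claim about the cost of sampling the posterior.

## Appendix A. Preliminaries

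Let $\psi_l$ be the cardinal B-spline of degree $l$. Fix an integer $\bar m\ge m$ with $\bar m>1+\max s_{uv}$, used only in the analysis. We consider one node with $t$ parents and drop its index. For $k\ge0$ and $j\in\mathbb Z^t$, put
$$\tau_k=2^{-k\underline s},\qquad M_{k,j}(y)=\prod_u\psi_{\bar m}\big(2^{\lfloor k\underline s/s_u\rfloor}y_u-j_u\big).$$
At level $k$ these functions form a nonnegative partition of unity with bounded overlap. The mesh in direction $u$ is of order $\tau_k^{1/s_u}$. Those whose indices are congruent modulo $\bar m+1$ are nonzero on disjoint sets.

For a coefficient array $a$, write
$$g_k=\sum_ja_{k,j}M_{k,j},\qquad \|a\|_*=\big\|(\tau_k^{-\gamma}\|a_k\|_p)_{k\ge0}\big\|_q .$$
A mesh cell has volume of order $\tau_k^{1/\tilde s}$, so $\|g_k\|_{L^p}\lesssim\tau_k^{1-\gamma}\|a_k\|_p$.

**Lemma A.1 (Expansion).** Let $\tilde s>(1/p-1/2)_+$, and let $g$ have Besov norm at most $K$ and satisfy $|g|\le1$. Then $g=\sum_kg_k$ in $L^p([0,1]^t)$, using only B-splines that do not vanish on the cube, with
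$$\|a\|_*\lesssim1,\qquad \sup_{k,j}|a_{k,j}|\lesssim1,\qquad \|g_k\|_{L^2([0,1]^t)}\lesssim\tau_k^{c}\quad(c>0).$$

*Proof.* Lemma 2 of Suzuki and Nitanda (2021) provides an expansion with $\|a\|_*\lesssim\|g\|_{\mathcal B^{\mathbf s}_{p,q}}$. The first bound implies the third, with $c=1-(1/p-1/2)_+/\tilde s$. It also implies the second if $\gamma>0$.

If $\gamma\le0$, we modify the expansion. The spline spaces are nested, so $S_k=\sum_{l\le k}g_l$ has level-$k$ coefficients $c_j$. The discrete Hardy inequality gives $\|(\tau_k^{-1}\|g-S_k\|_{L^p})_k\|_q\lesssim1$. On a mesh cell $Q$, local linear independence gives
$$\|S_k\|_{L^p(Q)}\asymp|Q|^{1/p}\max|c_j|,$$
with the maximum over the B-splines that are nonzero on $Q$.

Form $S_k'$ by deleting the coefficients whose modulus exceeds a large constant. If this changes the spline on $Q$, then $|g|\le1$ implies
$$\|g-S_k\|_{L^p(Q)}\gtrsim|Q|^{1/p}\max|c_j|\gtrsim\|S_k-S_k'\|_{L^p(Q)}.$$
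Hence $\|g-S_k'\|_{L^p}\lesssim\|g-S_k\|_{L^p}$. Now take $S_k'-S_{k-1}'$ as the level-$k$ term, with $S'_{-1}=0$. These terms are uniformly bounded, and the same local norm equivalence gives the first two bounds. ∎

**Lemma A.2 (Spline series).** Let $\|a\|_*\le1$, and regard $g=\sum_kg_k$ as a function on $\mathbb R^t$.

1. Let $U$ be a coordinatewise affine map of $[0,1]^t$ onto a box with sides in $[1,\ell]$. Then $g\circ U$ has Besov norm $O(\ell^\nu)$.
2. If $\gamma>0$, then $\|g_k\|_\infty\lesssim\tau_k^\gamma$ and $|g_k(y)-g_k(y')|\lesssim\sum_u|y_u-y_u'|^{\beta_u}$. If $\gamma\underline s>1$, then $g$ has Lipschitz constant $O(1)$.
3. Suppose the smoothness $s$ is isotropic, $1\le p<\infty$, and $t/p<s\le1$. Summing over dyadic subcubes of $[0,1]^t$ of side $\rho$,
$$\Big(\sum_Q\operatorname{osc}(g,Q)^p\Big)^{1/p}\lesssim\rho^{s-t/p}\log(e/\rho).$$

*Proof.* (1) Bounded overlap and the bounded derivatives of $\psi_{\bar m}$ give
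$$\|\Delta_h^\nu g_k\|_{L^p(\mathbb R^t)}\lesssim\tau_k^{1-\gamma}\|a_k\|_p\min\big\{1,\max_u|h_u|\tau_k^{-1/s_u}\big\}^\nu .$$
For $|h_u|\le2^{-l/s_u}$, it follows that
$$2^l\|\Delta_h^\nu(g_k\circ U)\|_{L^p}\lesssim\ell^\nu\,\tau_k^{-\gamma}\|a_k\|_p\min\big\{2^l\tau_k,(2^l\tau_k)^{1-\nu/\overline s}\big\}.$$
Since $\nu>\overline s$, the last factor decays geometrically on both sides of $2^l\tau_k=1$. The discrete Hardy inequalities bound the seminorm, and $\|g_k\|_{L^p}\lesssim\tau_k$ bounds the $L^p$ norm.

(2) We have $|a_{k,j}|\le\tau_k^\gamma$, and therefore
$$|g_k(y)-g_k(y')|\lesssim\tau_k^\gamma\sum_u\min\{1,|y_u-y_u'|\tau_k^{-1/s_u}\}.$$
Use $\min\{1,z\}\le z^{\beta_u}$. If $\gamma\underline s>1$, the Lipschitz constants of the $g_k$ are summable.

(3) Put $\alpha=s-t/p$. A level of mesh $\rho'$ has $\|a_k\|_p\le\rho'^\alpha$. If $\rho'\le\rho$, each of its B-splines meets $O(1)$ cubes, so the level contributes $O(\rho'^\alpha)$. If $\rho'>\rho$, each meets $O((\rho'/\rho)^t)$ cubes and oscillates by $O(\rho/\rho')$ on each. The contribution is then at most a constant times
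$$\rho'^\alpha(\rho/\rho')^{1-t/p}=\rho^\alpha(\rho/\rho')^{1-s}\le\rho^\alpha.$$
Sum over the levels. ∎

## Appendix B. Auxiliary results

### B.1 Rescaling and hypercubes

A *free network* on $\mathcal G$ assigns to each node a bounded continuous function on $\mathbb R^{\mathrm{pa}(v)}$, with no further restriction.

**Lemma B.1 (Rescaling).** Consider free networks in which every $g_v$ satisfies two bounds: $|g_v|\le F$, where $F\ge2$, and $g_v\circ U$ has Besov norm at most $\Lambda(\ell)$ for all $U$ as in Lemma A.2(1). There is $\kappa\in(0,1]$, depending only on $F$, $\Lambda$ and the class, such that $\kappa f\in\mathcal F(\mathcal G)$ for the output $f$ of every such network. If $\Lambda$ is a fixed polynomial, one may take $\kappa\gtrsim F^{-c}$.

*Proof.* In topological order, we make each node $v\ne o$ compute $\kappa_v(Z_v+F)$, with $\kappa_v\le1/(2F)$. Let $U$ undo the changes made at its parents: it sends $y_u$ to $y_u/\kappa_u-F$ at nodes and fixes inputs. The new function is $\kappa_v(g_v\circ U+F)$. It takes values in $[0,1]$, and its norm is at most $K$ when $\kappa_v$ is a small multiple of $1/(F+\Lambda(\max_u\kappa_u^{-1}))$, with $\kappa_u=1$ at inputs. At the output, omit the shift. ∎

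**Lemma B.2 (Hypercubes).** Let finitely many functions $\Delta_\lambda$ be nonzero on disjoint sets, with $\|\Delta_\lambda\|^2\le1/n$. Suppose that $0<\kappa\le1$ and $\kappa(f+\sum_\lambda\omega_\lambda\Delta_\lambda)\in\mathcal F(\mathcal G)$ for all binary vectors $\omega$. Then
$$R_n\gtrsim\kappa^2\sum_\lambda\|\Delta_\lambda\|^2 .$$

*Proof.* The $\Delta_\lambda$ are orthogonal, and neighbouring vertices of the hypercube have Kullback–Leibler divergence at most $1/(2\sigma_0^2)$. Apply Assouad's lemma coordinatewise (Tsybakov, 2009, Section 2.7). ∎

Small constant functions belong to the class, so $R_n\gtrsim1/n$.

### B.2 Approximation by pruning

Assume (A1) or (A2). Fix $f\in\mathcal F(\mathcal G)$, a representation $(g_v)$, and the expansions of Lemma A.1. A *shrinkage up to level* $k_0\ge2$ is a free network obtained by deleting all levels above $k_0$ and multiplying each remaining coefficient by a number in $[0,1]$.

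**Lemma B.3 (Propagation).** Let $(g_v')$ be such a shrinkage, with output $f'$, and let $0<\delta\le1$. Suppose that at a point $x$, every node satisfies
$$|g_v-g_v'|\big(Z_{\mathrm{pa}(v)}(x)\big)\le\delta^{1/\Gamma_v}.$$
Then $|f(x)-f'(x)|\lesssim k_0^c\delta$.

*Proof.* Let $E_v=|Z_v(x)-Z_v'(x)|$. Lemma A.2(2), applied to $g_v'$, gives
$$E_v\le\delta^{1/\Gamma_v}+Ck_0\sum_uE_u^{\beta_{uv}},$$
where $u$ runs over the parents that are nodes. This sum is empty if $\gamma_v\le0$. Since $\Gamma_u\le\beta_{uv}\Gamma_v$, induction gives $E_v\lesssim k_0^c\delta^{1/\Gamma_v}$. ∎

Take $k_0=\lceil C\log n\rceil$ with $C$ large. By Lemmas A.1 and A.2(2), the node functions of all shrinkages are bounded by some $F\ge2$, where $F\asymp1$ under (A1) and $F\asymp\log n$ under (A2). Shrinking does not increase $\|a\|_*$. Hence Lemmas A.2(1) and B.1 give one $\kappa\gtrsim F^{-c}$ that works for all shrinkages of all members of the class. Put
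$$\bar R_n=\kappa^{-2}R_n.$$

**Lemma B.4 (Pruning).** Every $f\in\mathcal F(\mathcal G)$ has a shrinkage up to level $k_0$, with $O(n\bar R_n\log n)$ nonzero coefficients, whose output $f^\star$ satisfies
$$\|f-f^\star\|\lesssim\bar R_n^{1/2}\log n .$$

*Proof.* *Step 1: Truncation.* Let $f^{(0)}$ keep all coefficients up to level $k_0$. Under (A1), the hypothesis of Lemma B.3 holds everywhere with $\delta=1/n$. Under (A2), the $L^2$ bound of Lemma A.1, the bounded density and Markov's inequality show that it holds outside a set of probability $n^{-2}$. On that set $|f-f^{(0)}|\le1+F$. In both cases,
$$\|f-f^{(0)}\|\lesssim n^{-1/2}\lesssim\bar R_n^{1/2}.$$

*Step 2: Exact additivity.* Group the coefficients by node, level, and residue of $j$ modulo $\bar m+1$. There are $O(\log n)$ groups, which we treat in any order. Let $f^{(i-1)}$ be the output of the current network, and let the next group consist of the B-splines $M_\lambda$ at node $v$.

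Multiply coefficient $\lambda$ of this group by $1-z_\lambda$, where $z_\lambda\in[0,1]$. The graph is acyclic, so the current parent values $Z_{\mathrm{pa}(v)}(x)$ do not depend on $z$. The sets
$$\Omega_\lambda=\{x:M_\lambda(Z_{\mathrm{pa}(v)}(x))>0\}$$
are therefore fixed and disjoint. On $\Omega_\lambda$, the value at $v$, and hence the output, depends on $z$ only through $z_\lambda$. Outside these sets it does not depend on $z$. The output thus equals
$$f^{(i-1)}+\sum_\lambda\Delta_\lambda(z_\lambda),$$
where $\Delta_\lambda(z_\lambda)$ vanishes outside $\Omega_\lambda$ and $\Delta_\lambda(0)=0$.

*Step 3: Comparison with the minimax risk.* Put $e_\lambda=\|\Delta_\lambda(1)\|^2$. By continuity, there is $z_\lambda^*$ with $\|\Delta_\lambda(z_\lambda^*)\|^2=\min\{e_\lambda,1/n\}$. Every choice $z_\lambda\in\{0,z_\lambda^*\}$ gives a shrinkage of the original network, so Lemma B.2 yields
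$$\sum_\lambda\min\{e_\lambda,1/n\}\lesssim\bar R_n .$$

*Step 4: Deletion.* Obtain $f^{(i)}$ by deleting the coefficients with $e_\lambda\le1/n$. Steps 2 and 3 give
$$\|f^{(i)}-f^{(i-1)}\|^2+\frac{\#\{\lambda:e_\lambda>1/n\}}n=\sum_\lambda\min\{e_\lambda,1/n\}\lesssim\bar R_n .$$
Later steps do not restore deleted coefficients. Sum the counts over the groups, and apply the triangle inequality to the errors. ∎

### B.3 Exact KAN representation

We use three facts from Lemmas B.1–B.3 of Oh et al. (2026), valid for $H$ sufficiently large.

- An affine map $y\mapsto a_1y+a_0$ on $[-F,F]$ is an edge with $O(F)$ nonzero coefficients, of size $O(|a_0|+F|a_1|)$.
- The function $\psi_m$ on $\mathbb R$ is an edge with $m+2$ nonzero coefficients, of size at most $2$.
- The product of a fixed number of values in $[0,1]$ is computed exactly with bounded depth, size and weights.

**Lemma B.5.** There is $L_0$, independent of $n$, with the following property for all large $n$. Every shrinkage up to level $k_0$ with $N_0$ nonzero coefficients equals, on $[0,1]^d$, some $f_\theta\in KAN(L_0,N,n^{L_0})$ with at most $N$ nonzero weights and $\|\theta\|_\infty\le n^{L_0}-1$, whenever $N\ge CF(N_0+1)$.

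*Proof.* The recursion
$$(l+1)\psi_{l+1}(y)=y\,\psi_l(y)+(l+2-y)\,\psi_l(y-1)$$
writes $\psi_{\bar m}$ as a finite sum of polynomials times shifts of $\psi_m$. So on $[-F,F]^t$, each $M_{k,j}$ is a linear combination of $O(1)$ products, each of $O(1)$ factors in $[0,1]$. A factor is either $(y_u+F)/(2F)$ or $\psi_m$ of an affine function of $y_u$. All coefficients involved are at most $n^{C_0}$ for a constant $C_0$, because $k\le k_0$.

Copy the inputs in the first layer. Then compute the nodes in topological order, using the three facts and carrying earlier values along identity edges. This takes bounded depth and $O(F(N_0+1))$ units and nonzero weights. After enlarging $C_0$, the weights are at most $n^{C_0}$. Append identity layers until the depth exceeds $C_0$. ∎

## Appendix C. Proofs on posterior concentration and risk

### C.1 Proof of Theorem 3.1

Put $N=\lceil CFn\bar R_n\log n\rceil$ and $\bar\epsilon_n^2=N\log n/n$. Then $\bar\epsilon_n\lesssim\epsilon_n$ and $n\bar\epsilon_n^2\to\infty$. The loss is bounded, so we may assume that $\bar\epsilon_n\to0$. In particular, $N\le n$.

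For regression functions bounded by one and $\sigma\in[\underline\sigma,\overline\sigma]$, the Hellinger distance is equivalent to $\|f-f'\|+|\sigma^2-\sigma'^2|$. The Kullback–Leibler divergence and the second moment of the log-likelihood ratio are bounded by a multiple of its square. These comparisons hold conditionally on $X$, and hence for every design.

By Theorem 8.9 of Ghosal and van der Vaart (2017), it is enough to verify the following.

- The $O(\bar\epsilon_n)$-ball around the truth has prior mass at least $e^{-Cn\bar\epsilon_n^2}$.
- For any $C'$, there is a sieve of entropy $O(n\bar\epsilon_n^2)$ whose complement has prior mass at most $e^{-C'n\bar\epsilon_n^2}$.

The bounds in that theorem depend only on the constants in these conditions, which gives uniformity in $f_0$. We also use Corollary B.14 of Oh et al.: in $KAN(L,D,H)$, for weights bounded by $B\ge1$,
$$\|f_\theta-f_{\theta'}\|_\infty\le(CDB)^L\|\theta-\theta'\|_\infty. \tag{1}$$

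*Prior mass.* Lemmas B.4 and B.5 give $\theta^\star$ in the model $(L_0,N)$ with $\|f_{\theta^\star}-f_0\|\lesssim\bar\epsilon_n$. This model has probability at least $n^{-L_0^2N}$. A given set of $N$ coordinates containing the support of $\theta^\star$ is selected with probability at least $T^{-N}$, and $\log T\lesssim\log n$.

By (1), moving these coordinates by at most $n^{-C}$ changes the function by at most $1/n$. That event has conditional probability $e^{-O(N\log n)}$. Clipping does not increase the distance to $f_0$, and the variance contributes a factor of order $\bar\epsilon_n$. This proves the first condition.

*Sieve.* Take all models $(L,N')$ with $L^2N'\le C_1N$. There are at most $(C_1N)^2$ of them. Counting supports and using (1), each has sup-norm entropy $O(L^2N'\log n)$ at radius $1/n$. The prior mass of the complement is at most
$$n^4\sum_{L^2N'>C_1N}n^{-L^2N'}\lesssim n^{4-C_1N/2}.$$
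Taking $C_1$ large proves the second condition. ∎

### C.2 Proof of Proposition 3.3

Given a small $\delta$, put $\delta_v=\delta^{1/\Gamma_v}$. Round the coefficients of $g_v$ toward zero to multiples of $\delta_v$. Delete those whose B-splines vanish on the range of $Z_{\mathrm{pa}(v)}$. Only $O(\log(1/\delta))$ levels survive, and the error on that range is $O(\delta_v\log(1/\delta))$. By Lemma B.3, the output changes by at most $\delta^{1-o(1)}$ uniformly.

If $M\ge1$ coefficients survive at level $k$ of node $v$, then
$$M\lesssim\tau_k^{-D_v}\qquad\text{and}\qquad M^{1/p}\delta_v\lesssim\tau_k^{\gamma_v}.$$
Thus $M^{\gamma_v/D_v+1/p}\lesssim\delta_v^{-1}$, which gives $M\lesssim\delta^{-1/s}$. The index and value of each survivor take $O(\log(1/\delta))$ bits.

The class therefore has a sup-norm net of radius $\delta^{1-o(1)}$ and log-cardinality $\delta^{-1/s-o(1)}$. Least squares over the clipped net has risk at most $\delta^{2-o(1)}+\delta^{-1/s-o(1)}/n$ (Schmidt-Hieber, 2020, Lemma 4). Take $\delta=n^{-s/(2s+1)}$. ∎

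## Appendix D. Proof of Theorem 3.5

### D.1 The graph

Let $B_1,\dots,B_J$ be the bases of the matroid. A *block* is a tuple of vertices. The graph has five parts.

- **Inputs.** There are blocks $\mathsf W$ and $\mathsf S_0$ of size $r$, a block $\mathsf V$ of size $p$, and one input $x_I$ for each test $I$ defined below.
- **Coding nodes, of smoothness $1$.** For $1\le i\le J$, the block $\mathsf A_i$ has $r$ nodes, labelled by the elements of $B_i$, each with parent set $\mathsf W$. The block $\mathsf W_i$ has $r$ nodes, each with parent set $\mathsf A_i$. We also write $\mathsf W_{J+1}=\mathsf W$.
- **Chain nodes, of smoothness $2$.** For $1\le i\le J+1$, the block $\mathsf S_i$ has $r$ nodes. The parents of $\mathsf S_{i,j}$ are $\mathsf S_{i-1,j}$ and $\mathsf W_{i,j}$.
- **Test nodes, of smoothness $1/2+1/p$.** Each test $I$ has a block $\mathsf T_I$ of two nodes, each with parent set $I\cup\{x_I\}$. The tests are all sets of the following kinds:
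  - (a) $\{\mathsf S_{i-1,j},\mathsf S_{i+1,j}\}$, with $1\le i\le J$ and $1\le j\le r$;
  - (b) two nodes with the same label;
  - (c) nodes whose labels are distinct and form a circuit.
- **Output.** Its parents are the vertices of $\mathsf S_J$, $\mathsf S_{J+1}$, $\mathsf V$ and all the $\mathsf T_I$. Writing $t$ for their number, its smoothness is $s_o=2t/p$.

Every test has $|I|\le r+1$. Edges into coding nodes have $\beta=1-r/p\ge7/8$. Edges into test nodes have $\beta=1/2-|I|/p\ge5/16$. All other edges have $\beta=1$, since $t\ge p$.

A path starting at a node enters at most one coding node and at most one test node. So coding and chain nodes have $\Gamma_v\ge35/128>1/4$ and $\tilde s_v\ge1/r$. Test nodes have $\Gamma_v=1$ and $\tilde s_v>1/(2r+4)$. Therefore
$$\Gamma_v\tilde s_v>\frac1{4r}\ge\frac2p=\tilde s_o\qquad(v\ne o). \tag{2}$$
Thus (A1) holds and $\tilde s^*=2/p$. Proposition 3.3 gives $R_n\le n^{-4/(p+4)+o(1)}$.

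### D.2 Almost entropic matroids attain the layerwise rate

**Lemma D.1 (Codes).** Suppose the matroid is almost entropic, and let $\eta>0$. There are an integer $b$ and a set $\mathcal C\subset\{0,2,\dots,b-2\}^E$ such that:

- $|\mathcal C|\ge b^{r-\eta}$;
- projection onto any basis is injective on $\mathcal C$;
- the projection of $\mathcal C$ onto any $S\subset E$ has at most $b^{\operatorname{rk}S}$ elements.

*Proof.* Choose variables with $|\mathbb H(Y_S)-\operatorname{rk}S|<\zeta$ for all $S$, in bits, and take $l$ independent copies. Call an outcome typical if, for every nonempty $S$, its $S$-marginal has probability between $2^{-l(\operatorname{rk}S+\zeta)}$ and $2^{-l(\operatorname{rk}S-\zeta)}$. For large $l$, the typical set has probability at least $1/2$.

Put $b=2\lceil2^{l(1+\zeta)}\rceil$. Since there are no loops, the projections of the typical set satisfy the required size bounds. Its symbols in each coordinate can be renamed as even digits.

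Let $\mathcal C$ be a maximal typical subset on which all basis projections are injective. Every typical outcome agrees with a member of $\mathcal C$ on some basis, so $1/2\le|\mathcal C|\,J\,2^{-l(r-\zeta)}$. Take $\zeta$ small and then $l$ large. ∎

Fix $\eta$ and such a code. Constants in this subsection may depend on them, and block symbols also denote the values of the blocks. We construct a free network.

*Step 1: Coding and chain nodes.* Let
$$\mathcal K=\Big\{\sum_{l\ge1}c_lb^{-l}:c_l\in\mathcal C\Big\}\subset[0,1]^E,$$
with projections $\mathcal K_S$. Suppose two code sequences first differ at position $l$. Then their points, and the projections of these points onto any basis, are at sup-distance between $b^{-l}$ and $b^{1-l}$. So the natural bijections $\mathcal K_{B_1}\to\mathcal K_{B_i}$ are bi-Lipschitz.

Let $\mathsf A_i$ compute a bounded Lipschitz extension of this bijection, and let $\mathsf W_i$ compute one of its inverse. Lipschitz functions belong to $\mathcal B^1_{p,\infty}$ on every box. Put
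$$\mathsf S_i=\mathsf S_{i-1}+(-1)^i\mathsf W_i,$$
with a smooth cutoff outside the range of the arguments.

If $\mathsf W\in\mathcal K_{B_1}$, then every $\mathsf W_i$ equals $\mathsf W$, so $\mathsf S_{i+1}=\mathsf S_{i-1}$. In that case $Z_I$ lies in a fixed compact set $\mathcal K^I$ for every test $I$. This set is a segment of the diagonal for kinds (a) and (b), and the projection of $\mathcal K$ onto the circuit for kind (c). It can be covered by $O(\rho^{1-|I|})$ cubes of side $\rho$. With $d_I(y)=\operatorname{dist}(y,\mathcal K^I)$, we obtain
$$\operatorname{vol}\{y:d_I(y)\le\rho\}\lesssim\rho\qquad(0<\rho\le1). \tag{3}$$

*Step 2: Test nodes.* Let $\chi:[0,1]\to[0,1]^2$ be Hilbert's curve, extended by constants to $\mathbb R$. It is $1/2$-Hölder and maps the uniform law on $[0,1]$ to the uniform law on the square. Let $\mathsf T_I$ compute
$$g_I(x,y)=\int_0^1\chi\big(x+u\,d_I(y)\big)\,du .$$
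Then $|g_I(x,y)-\chi(x)|\lesssim d_I(y)^{1/2}$.

Both partial derivatives of $(x,\delta)\mapsto\delta^{-1}\int_x^{x+\delta}\chi$ are $O(\delta^{-1/2})$. Hence $|\Delta_hg_I|\lesssim|h|\,d_I^{-1/2}$ where $d_I\ge2|h|$, while $|\Delta_hg_I|\lesssim|h|^{1/2}$ everywhere. On any box and for $|h|\le1$, (3) gives
$$\|\Delta_hg_I\|_{L^p}^p\lesssim|h|^{p/2+1}+|h|^p\sum_{\substack{\rho\text{ dyadic}\\|h|\le\rho\le1}}\rho^{1-p/2}\lesssim|h|^{p/2+1}.$$
So both coordinates of $g_I$ belong to $\mathcal B^{1/2+1/p}_{p,\infty}$, with bounds depending only on the size of the box.

*Step 3: The arguments of the output are spread out.* For $\epsilon=2^{-k}$, let $\mathcal X$ be the set of inputs with $\operatorname{dist}(\mathsf W,\mathcal K_{B_1})\le\epsilon^2$. Since $|\mathcal C|\ge b^{r-\eta}$, we have $\operatorname{vol}\mathcal X\gtrsim\epsilon^{2\eta}$.

On $\mathcal X$, Lipschitz continuity gives $d_I(Z_I)\lesssim\epsilon^2$, and so $\mathsf T_I=\chi(x_I)+O(\epsilon)$. Also, $\mathsf S_J$ is $\mathsf S_0$ plus a function of $\mathsf W$, and $\mathsf S_{J+1}-\mathsf S_J=\pm\mathsf W$. The map $(\mathsf S_0,\mathsf W)\mapsto(\mathsf S_J,\mathsf S_{J+1})$ is therefore injective and preserves volume. By independence of the inputs, every cube $Q$ of side $O(\epsilon)$ satisfies
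$$\operatorname{vol}\{x\in\mathcal X:Z_{\mathrm{pa}(o)}(x)\in Q\}\lesssim\epsilon^t. \tag{4}$$

*Step 4: The lower bound.* There are $O(\epsilon^{-t})$ level-$k$ B-splines that meet the range of $Z_{\mathrm{pa}(o)}$. For these, put
$$w_j=\epsilon^{2s_o}\int_{\mathcal X}M_{k,j}\big(Z_{\mathrm{pa}(o)}(x)\big)^2dx .$$
By (4), we can choose $\epsilon\asymp n^{-1/(2s_o+t)}$ so that every $w_j\le1/n$. Since $\sum_jM_{k,j}^2\gtrsim1$, some residue class modulo $\bar m+1$ has $\sum_jw_j\gtrsim\epsilon^{2s_o+2\eta}$.

For $j$ in this class, choose $a_j\in[0,\epsilon^{s_o}]$ with $\|a_jM_{k,j}(Z_{\mathrm{pa}(o)})\|^2=w_j$. All output functions $\sum_j\omega_ja_jM_{k,j}$ with binary $\omega$ are bounded by one and have $\|\cdot\|_*\lesssim1$. The other node functions do not depend on $n$. Lemmas A.2(1), B.1 and B.2 therefore give
$$R_n\gtrsim n^{-(2s_o+2\eta)/(2s_o+t)}.$$
Since $2s_o/(2s_o+t)=4/(p+4)$ and $\eta$ is arbitrary, part 1 follows.

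### D.3 Other matroids give a faster rate

Let $\mathcal N(\rho)$ be the largest number of dyadic cubes of side $\rho$ met by the range of $Z_{\mathrm{pa}(o)}$, over all networks in the class. Suppose first that
$$\limsup_{\rho\to0}\frac{\log\mathcal N(\rho)}{\log(1/\rho)}<t.$$
Then Proposition 3.3 applies with some $D_o<1/\tilde s_o$, and (2) gives the conclusion of part 2. It remains to prove that if the limit superior equals $t$, the matroid is almost entropic.

In that case there is a sequence $\epsilon\to0$, with a network and a set $\mathcal X$ of $\epsilon^{-2t+o(1)}$ inputs for each term, such that $Z_{\mathrm{pa}(o)}$ maps these inputs to distinct dyadic cubes of side $\epsilon^2$.

*Step 1: Stopping cubes.* Let $\mathsf G$ be a coding or test block, with parent set $\mathsf P$ and smoothness $s$. Put $c_{\mathsf G}=1$ for coding blocks and $c_{\mathsf G}=1/2$ for test blocks. For $x\in\mathcal X$, take the largest dyadic cube containing $Z_{\mathsf P}(x)$ on which every function of the block oscillates by at most $\epsilon^{c_{\mathsf G}}$.

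By Lemma A.2(3), its side $\rho_{\mathsf G}$ is at least $\epsilon^C$, so it takes $O(\log(1/\epsilon))$ values. After passing to a subset of $\mathcal X$ of size $\epsilon^{-2t+o(1)}$, no $\rho_{\mathsf G}$ depends on $x$. Along a subsequence, $\rho_{\mathsf G}=\epsilon^{a_{\mathsf G}+o(1)}$ for every block.

Let $X$ be uniform on $\mathcal X$. For a set $I$ of vertices, let $[I]_a$ be the dyadic cube containing $Z_I(X)$ with side in $(\epsilon^a/2,\epsilon^a]$. Along a further subsequence, the limits
$$h(\cdot)=\lim\frac{\mathbb H(\cdot)}{\log_2(1/\epsilon)}$$
exist for the finitely many collections used below. Changing a side by a factor $\epsilon^{o(1)}$ does not affect them.

We say that one variable *determines* another if the corresponding conditional $h$ is zero. Two variables are *equivalent* if each determines the other. For $0\le a\le a'$,
$$h([I]_{a'}\mid[I]_a)\le(a'-a)|I|,\qquad h([I]_0)=0,\qquad h([\mathrm{pa}(o)]_2)=2t. \tag{5}$$
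For each block as above, with $a=a_{\mathsf G}$,
$$[\mathsf P]_a\text{ determines }[\mathsf G]_{c_{\mathsf G}},\qquad \Big(s-\frac{|\mathsf P|}p\Big)a+\frac{h([\mathsf P]_a)}p\le c_{\mathsf G}. \tag{6}$$
The first statement follows from the choice of the stopping cube. The second is trivial if $a=0$. If $a>0$, the dyadic parent of each stopping cube has oscillation above $\epsilon^{c_{\mathsf G}}$. Lemma A.2(3) bounds the number of such cubes by $(\rho_{\mathsf G}^{s-|\mathsf P|/p}\epsilon^{-c_{\mathsf G}-o(1)})^p$, which gives the claim.

From now on we abbreviate $[I]_1$ to $I$, and call $I$ *full* if $h(I)=|I|$. Subsets of a full set are full.

*Step 2: The last two chain blocks determine all tested vertices.* Chain nodes are uniformly Lipschitz by Lemma A.2(2). So $[\mathsf S_{i-1},\mathsf W_i]_a$ determines $[\mathsf S_i]_a$ for $a=1,2$.

Put $\Sigma=[\mathsf S_J,\mathsf S_{J+1}]_2$. By (5), $h(\Sigma)=4r$. It is determined by $[\mathsf S_J,\mathsf W]_2$, whose entropy is at most $4r$, so the two are equivalent. In particular, $\Sigma$ determines $[\mathsf W]_2$, and $h(\mathsf S_J\mid[\mathsf W]_2)=r$.

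Coding nodes are uniformly $3/4$-Hölder by Lemma A.2(3). Since $2(3/4)^2>1$, the variable $[\mathsf W]_2$ determines every $\mathsf A_i$ and $\mathsf W_i$. Given $[\mathsf W]_2$, the block $\mathsf S_0$ therefore determines every $\mathsf S_i$. As $h(\mathsf S_0)\le r$, it is conditionally equivalent to $\mathsf S_J$. Thus $\Sigma$ determines every test $I$.

*Step 3: Every test satisfies $h(I)\le|I|-1$.* By (5), $h([\mathsf T_I]_2\mid\Sigma)=4$, and hence
$$h([\mathsf T_I]_{1/2}\mid\Sigma)=1.$$
Apply (6) to $\mathsf T_I$, with $\mathsf P=I\cup\{x_I\}$. If $a<1$, then $\Sigma$ and $[x_I]_a$ determine $[\mathsf T_I]_{1/2}$. This would give $1\le a$, a contradiction.

So $a\ge1$, and $[\mathsf P]_a$ determines both $I$ and $[\mathsf T_I]_{1/2}$. Since $\Sigma$ determines $I$, we get $h([\mathsf P]_a)\ge h(I)+1$. Now (6) gives
$$\frac12-\frac{|I|}p+\frac{h(I)+1}p\le\frac12,$$
which is the claim.

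*Step 4: A full coding block is equivalent to its parent block.* If $\mathsf G$ is full, then $r\le h([\mathsf P]_a)\le ra$, so $a\ge1$. The inequality in (6) gives $(1-r/p)a+r/p\le1$, so $a=1$. Hence $\mathsf P$ determines $\mathsf G$, and both have entropy $r$.

*Step 5: Every $\mathsf A_i$ is full.* We show by downward induction that $(\mathsf S_i,\mathsf S_{i+1})$ and $(\mathsf S_i,\mathsf W)$ are full. Step 2 gives this for $i=J$.

Suppose it holds for some $i\ge1$. By the tests of kind (a), $\mathsf S_{i+1}$ determines $\mathsf S_{i-1}$. So $(\mathsf S_{i+1},\mathsf W_i)$ determines the full set $(\mathsf S_i,\mathsf S_{i+1})$, and $\mathsf W_i$ is full. By Step 4, the blocks $\mathsf W_i$, $\mathsf A_i$ and $\mathsf W$ are full and equivalent.

It follows that $(\mathsf S_{i-1},\mathsf W)$ determines $(\mathsf S_i,\mathsf W)$ and is full. Then $\mathsf S_{i-1}$ is equivalent to $\mathsf S_{i+1}$, so $(\mathsf S_{i-1},\mathsf S_i)$ is full. This completes the induction.

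*Step 6: Recovering the matroid.* Every labelled node has entropy one, so the tests of kind (b) make nodes with the same label equivalent. Every element lies in a basis. Choose one node for each element, and regard $h$ as a function on subsets of $E$.

Every independent set extends to a basis, so it is full by Step 5. The tests of kind (c) then show that each element of a circuit is determined by the others. Any $S\subset E$ is therefore determined by a maximal independent subset, and
$$h(S)=\operatorname{rk}S.$$
Since $h$ is a limit of positive multiples of entropy functions, the matroid is almost entropic. This proves part 2. ∎
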